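# Penalized Regressions: The Variance of the Bridge Versus Its Sandwich Formula

Claude

*Autonomous unpublished manuscript*

Fu (1998) gave a delta-method sandwich formula for the variance of the bridge estimator. It is exact for ridge regression. We determine how inaccurate it can be for every other exponent $\gamma>1$. The errors are iid with known variance $\sigma^2$, and the worst case is taken over full-rank designs, true parameters and nonrandom tuning parameters. The supremum of the ratio of the true variance to the expected value of the formula is exactly the Poincaré constant of the errors divided by $\sigma^2$. Thus the formula is conservative on average in all models only for Gaussian errors. For Gaussian errors and $p$ coefficients, it can be too large by a factor exponential in $p$ with probability at least one half, and for rational $\gamma$ the factor is at most exponential. For any non-Gaussian errors, the true variance can exceed even that of least squares. The worst ratio has order $p^{2/\nu}$ for $t_\nu$ errors with $\nu>2$, and order $\min(p,\sqrt{kp})$ over errors of kurtosis at most $k$, where $k\ge2$. The lower bounds use highly collinear designs, on which a bridge coefficient can imitate a neural network together with its gradient.

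**Key Words:** Bridge regression; Delta method; Lower bound; Poincaré inequality; Standard error; Universal approximation.

## 1. INTRODUCTION

Let $y=X\beta+\varepsilon$, where $X$ is a fixed $n\times p$ matrix of rank $p$. The coordinates of $\varepsilon$ are independent, with a common distribution $F$ of mean 0 and variance $\sigma^2\in(0,\infty)$. The bridge estimator $\hat\beta$ of Frank and Friedman (1993) minimizes
$$|y-Xb|^2+\lambda\sum_j|b_j|^\gamma ,$$
where $|\cdot|$ is the Euclidean norm. The exponent $\gamma=2$ gives ridge regression (Hoerl and Kennard 1970), and $\gamma=1$ gives the lasso (Tibshirani 1996). For $\gamma>1$, Fu (1998, sec. 4) used the delta method to approximate the variance of $\hat\beta$ by
$$V(y)=\sigma^2(X^TX+D)^{-1}X^TX(X^TX+D)^{-1},\qquad D=\operatorname{diag}\{\lambda\gamma(\gamma-1)|\hat\beta_j(y)|^{\gamma-2}/2\}.\tag{1.1}$$
He verified it for ordinary least squares (OLS) and ridge regression, the two cases in which the estimator is linear.

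Later work on such formulas has been mainly asymptotic. Knight and Fu (2000) found the limiting distribution of bridge estimators. Fan and Li (2001) proposed a related sandwich formula for nonconcave penalties, and Fan and Peng (2004) proved its consistency under regularity conditions. In finite samples, upper bounds on fluctuations follow from the Lipschitz dependence of the fit on $y$. Bellec and Tsybakov (2016) used this with Gaussian errors, and Kur, Putterman, and Rakhlin (2023) with an isoperimetric assumption. Louart (2026) used a Poincaré inequality to bound variances of regularized M-estimators. To our knowledge, it has not been shown that any such assumption is necessary for (1.1), and its worst-case error has not been determined.

In this article we give matching upper and lower bounds. The upper bounds use standard tools, and the main contribution is the construction behind the lower bounds. It shows that at any exponent $\gamma>1$ other than 2, however close to 2, a bridge coefficient can be nearly any smooth function of the errors.

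Several ingredients come from the study of neural networks. We use the approximation theorem of Hornik (1991). Amos and Kolter (2017) represented network layers by quadratic programs, and Xie and Seung (2003) used geometrically decreasing weights to make a symmetric network act as a feedforward one. Producing exponentially many oscillations by composition is familiar from Telgarsky (2016). An earlier exponential worst case in penalized regression, for the number of segments of the lasso path, is due to Mairal and Yu (2012).

Section 2 states the approximation theorem. Section 3 finds the exact factor by which (1.1) can understate the variance, and Section 4 treats overstatement. Section 5 compares the bridge with OLS. Section 6 discusses limitations, and the Appendix contains the proofs.

## 2. THE STRUCTURE OF THE BRIDGE COEFFICIENTS

A *model* is a triple $(X,\beta,\lambda)$, with $X$ of full column rank and $\lambda>0$. The sample size is unrestricted. For a vector $a$, regard $f=a^T\hat\beta$ as a function of $\varepsilon$. Let $\Pi$ be the orthogonal projection on the column space of $X$. We check in the Appendix that for $\gamma>1$ the function $f$ is continuously differentiable ($C^1$), depends only on $\Pi\varepsilon$, and satisfies
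$$a^TV(y)a=\sigma^2|\nabla f|^2\le\operatorname{var}(a^T\hat\beta_{\rm ols})\quad\text{for every }y.\tag{2.1}$$
If $\gamma<2$ and some $\hat\beta_j$ vanishes, (1.1) is defined by continuity.

For a $C^1$ function $g$ of finitely many errors, put
$$\|g\|^2=Eg^2+E|\nabla g|^2 .$$
A function of the first $m$ errors is also regarded as a function of any larger number of them. By (2.1), convergence in this norm controls both an estimator and its sandwich variance.

**Theorem 1.** *Let $\gamma>1$, $\gamma\ne2$, and let $F$ be any distribution with mean 0 and finite positive variance. For every $C^1$ function $g(\varepsilon_1,\dots,\varepsilon_m)$ with $\|g\|<\infty$ and every $\eta>0$, there is a model with a nonsingular square design such that*
$$\|\hat\beta_1-\beta_1-g\|<\eta .$$

**Remark 1.** Take Gaussian errors and $g=\tanh(L\varepsilon_1)$. Then $Eg=0$, while $|g|\to1$ and $|\nabla g|\to0$ in probability as $L\to\infty$. Hence the interval $\hat\beta_1\pm1.96\,V_{11}^{1/2}$ can have coverage arbitrarily close to zero, even when the bias of $\hat\beta_1$ is negligible relative to its standard deviation.

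## 3. UNDERSTATEMENT OF THE VARIANCE

One might try to repair (1.1) with a safety factor. Let $R_\gamma(F)$ be the smallest $R$ such that
$$\operatorname{var}(a^T\hat\beta)\le R\;E\{a^TV(y)a\}$$
for all models and all $a$. The Poincaré constant $C_P(F)$ is the smallest $C$ such that $\operatorname{var}g(\varepsilon_1)\le C\,Eg'(\varepsilon_1)^2$ for all Lipschitz $C^1$ functions $g$. Either quantity is infinite if no finite constant works. For ridge regression, $R_2(F)=1$.

**Theorem 2.** *For every $\gamma>1$ with $\gamma\neq2$, and every $F$ as in Theorem 1,*
$$R_\gamma(F)=C_P(F)/\sigma^2 .$$

We always have $C_P(F)\ge\sigma^2$. Equality holds for Gaussian $F$ (Chernoff 1981) and for no other distribution (Borovkov and Utev 1984). A finite Poincaré constant requires an exponential moment and a support that is an interval. Table 1 follows from these facts and classical values of $C_P$; see Bakry, Gentil, and Ledoux (2014, chap. 4).

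*Table 1. The Smallest Valid Safety Factor for $\gamma>1$, $\gamma\ne2$*

| Errors | $R_\gamma(F)$ |
|---|---|
| Gaussian | $1$ |
| Uniform | $12/\pi^2$ |
| Laplace | $2$ |
| Centered exponential | $4$ |
| Student $t_\nu$, $\nu>2$ | $\infty$ |
| Finitely supported | $\infty$ |

**Remark 2.** The lower bound remains valid when $\sigma^2$ in (1.1) is estimated by the OLS residual mean square. Append rows of zeros to the square design of Theorem 1. The residual mean square is then unbiased and independent of $\hat\beta$.

## 4. OVERSTATEMENT UNDER GAUSSIAN ERRORS

For Gaussian errors, (1.1) is conservative on average. We next ask how conservative it can be for a typical sample. Let $M_\gamma(p)$ be the supremum of the numbers $R$ for which
$$P\{a^TV(y)a\ge R\operatorname{var}(a^T\hat\beta)\}\ge1/2$$
for some $a\ne0$ and some model with Gaussian errors and at most $p$ coefficients.

**Theorem 3.** *Let $\gamma>1$, $\gamma\ne2$.*

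1. *There is $c_\gamma>0$ such that $M_\gamma(p)\ge\exp(c_\gamma p)$ for all sufficiently large $p$.*
2. *If $\gamma$ is rational, there is $C_\gamma<\infty$ such that $M_\gamma(p)\le\exp(C_\gamma p)$ for all $p$.*

## 5. THE BRIDGE VERSUS LEAST SQUARES

Fu's derivation allows (1.1) to be evaluated at any point of the sample space. By (2.1), no choice of that point gives more than the OLS variance. Define
$$K_\gamma(F,p)=\sup\frac{\operatorname{var}(a^T\hat\beta)}{\operatorname{var}(a^T\hat\beta_{\rm ols})},$$
where the supremum is over $a\neq0$ and models with at most $p$ coefficients. A lower bound on $K_\gamma$ is therefore an understatement that no choice of evaluation point can remove. Letting $\lambda\to0$ shows that $K_\gamma\ge1$, and ridge regression has $K_2=1$.

**Theorem 4.** *Let $\gamma>1$, $\gamma\ne2$. Then $K_\gamma(F,p)=1$ for all $p$ if and only if $F$ is Gaussian.*

The next theorem gives the size of the excess. Write $\mathcal F_k$ for the error distributions with $E\varepsilon_1^4\le k\sigma^4$.

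**Theorem 5.** *Let $\gamma>1$, $\gamma\neq2$.*

1. *There is $c_\gamma>0$ such that for all $p\ge1$ and $k\ge2$,*
$$c_\gamma\min(p,\sqrt{kp})\le\sup_{F\in\mathcal F_k}K_\gamma(F,p)\le\min(p,21\sqrt{kp}).$$
2. *For each $\nu>2$ there are positive constants $c_{\gamma,\nu}$ and $C_\nu$ such that for all $p\ge1$,*
$$c_{\gamma,\nu}\,p^{2/\nu}\le K_\gamma(t_\nu,p)\le C_\nu\,p^{2/\nu}.$$

The designs for the lower bounds suppress errors of ordinary size and pass any one unusually large error to the same coefficient. That coefficient then fluctuates on the scale of the largest of about $p$ errors. Its OLS estimate fluctuates on the scale of a single error.

## 6. DISCUSSION

Ridge regression has an exact sandwich formula and never has larger variance than OLS. Neither property extends, for general iid errors, to any other exponent $\gamma>1$. For such an exponent, the bound
$$\operatorname{var}(a^T\hat\beta)\le E\{a^TV(y)a\}\le\operatorname{var}(a^T\hat\beta_{\rm ols})$$
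holds in all models precisely when the errors are Gaussian.

These are worst-case results. Our designs are highly collinear, their columns are not standardized, and $\lambda$ is fixed rather than selected from the data. The results do not conflict with asymptotic theory for regular designs. The distribution in the lower bound of Theorem 5(1) depends on $p$ and $k$, whereas Theorem 5(2) concerns a fixed distribution. We have not proved Theorem 3(2) for irrational exponents, and we do not know the exact value of $\sup_pK_\gamma(F,p)$ for uniform or Laplace errors.

## APPENDIX: MATHEMATICAL PROOFS

Fix $\gamma>1$, $\gamma\ne2$, and put
$$\psi(x)=|x|^{\gamma-1}\operatorname{sign}x,\qquad \rho(x)=\min_s\{(x-s)^2/2+|s|^\gamma/\gamma\}.$$
The minimizer satisfies $s+\psi(s)=x$, and $\rho'(x)=x-s$. For $x\ne0$, the function $\rho$ is smooth and
$$\rho''(x)=\frac{\psi'(s)}{1+\psi'(s)},\qquad \rho'''(x)=\frac{\psi''(s)}{\{1+\psi'(s)\}^3}\ne0 .$$
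Thus $\rho$ is even, convex and $C^2$, with $0\le\rho''\le1$, and $\rho''$ is strictly monotone in $|x|$. The function
$$\alpha(x)=\rho'(x+1)-\rho'(x)$$
takes values in $(0,1)$. Its derivative is bounded and continuous, and vanishes only at $-1/2$.

Two changes of scale will be used. Replacing $(X,\lambda,\varepsilon)$ by $(cX,c^2\lambda,c\varepsilon)$ changes neither $\hat\beta$ nor $V$, so $M_\gamma$ and $K_\gamma$ do not depend on the scale of the errors. Replacing $(X,\beta,\lambda)$ by $(X/c,c\beta,c^{-\gamma}\lambda)$ multiplies $\hat\beta$ by $c>0$.

We also use the Efron–Stein inequality (Boucheron, Lugosi, and Massart 2013, thm. 3.1). For square-integrable $G$,
$$\operatorname{var}G\le\sum_iE\operatorname{var}_iG=\sum_iE\{G(\varepsilon)-G(\varepsilon^{(i)})\}_+^2 .\tag{A.1}$$
Here $\operatorname{var}_i$ is the variance over $\varepsilon_i$ alone, and $\varepsilon^{(i)}$ has $\varepsilon_i$ replaced by an independent copy.

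**Lemma 1.** *Let $S$ be positive definite and $w_j\ge0$. If $\gamma>2$, the map $\theta\mapsto S\theta+(w_j\psi(\theta_j))_j$ is $C^1$ with nonsingular Jacobian. If $\gamma<2$, the same holds when $\psi(\theta_j)$ is used as the coordinate in place of $\theta_j$ for each $j$ with $w_j>0$.*

**Proof.** In the first case the Jacobian is positive definite. In the second, $\psi^{-1}$ is $C^1$ and the Jacobian is $S\Lambda+W$. Here $W=\operatorname{diag}(w_j)$, and $\Lambda$ is diagonal and nonnegative, with $\Lambda_{jj}=1$ when $w_j=0$. If $(S\Lambda+W)x=0$, multiplication by $(\Lambda x)^T$ gives $\Lambda x=0$. Then $Wx=0$, so $x=0$. □

We use these coordinates whenever the implicit function theorem is applied with $\gamma<2$. Applied to the normal equations
$$X^T(y-Xb)=(\lambda\gamma/2)\psi(b),$$
the theorem shows that $\hat\beta$ is a $C^1$ function of $\Pi y$, with derivative $(X^TX+D)^{-1}X^T$ or its continuous extension. This gives the equality in (2.1). For the inequality, put $v=X(X^TX)^{-1}a$. Then $\nabla f=X(X^TX+D)^{-1}X^Tv$. The matrix multiplying $v$ is symmetric with eigenvalues in $[0,1]$, and the OLS variance is $\sigma^2|v|^2$.

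The next lemma lets us build examples from a more flexible class of problems.

**Lemma 2.** *For $\mu\in\mathbb R^m$ and $z\in\mathbb R^h$, consider*
$$\tfrac12|y-\mu|^2+Q(\mu,z)+\sum_{j=1}^Nw_j\,\rho(A_j(\mu,z)).\tag{A.2}$$
*Here $w_j>0$, the $A_j$ are affine, and $Q$ is a convex polynomial of degree at most two such that $|\mu|^2/2+Q$ is strongly convex in $(\mu,z)$. Let $\hat\mu(y)$ be the first block of the minimizer, and let $f=v^T\hat\mu(\varepsilon_1,\dots,\varepsilon_m)$ for some $v\ne0$.*

*Then there are models with nonsingular square designs and $2(m+h+N)$ coefficients, vectors $a_\delta$ and constants $c_\delta$ such that*
$$\|a_\delta^T\hat\beta-c_\delta-f\|\to0\quad(\delta\downarrow0),\qquad \operatorname{var}(a_\delta^T\hat\beta_{\rm ols})=\sigma^2|v|^2 .$$
*If $v$ is a positive multiple of a coordinate vector, so is $a_\delta$.*

**Proof.** Introduce the minimizing variable $s_j$ in each occurrence of $\rho$. Put $\theta=(\mu,z,s)\in\mathbb R^M$, where $M=m+h+N$. Up to a constant, (A.2) becomes
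$$\tfrac12|y-\mu|^2+\tfrac12|B\theta|^2+l^T\theta+\sum_jw_j|s_j|^\gamma/\gamma,\tag{A.3}$$
where $B$ is $M\times M$ and the form $|\mu|^2+|B\theta|^2$ is positive definite. Define
$$q_\delta(x)=\frac{|1+\delta x|^\gamma-1-\gamma\delta x}{\gamma(\gamma-1)\delta^2},\qquad q_0(x)=x^2/2 .$$
This function is jointly smooth in $(\delta,x)$ where $|\delta x|<1$.

Split $2M$ errors as $\varepsilon=(y,\varepsilon',\varepsilon'')$, in blocks of lengths $m$, $h+N$ and $M$. For $\delta>0$, minimize over $\xi=(\theta,u)\in\mathbb R^{2M}$ the function
$$\begin{aligned}&\tfrac12|y-\mu|^2+\tfrac12|\varepsilon'-\delta(z,s)|^2+\tfrac12|\varepsilon''-(u-B\theta)/\delta|^2+l^T\theta\\&\qquad+\delta\sum_{i\le m+h}q_\delta(\theta_i)+\sum_jw_j|s_j|^\gamma/\gamma+\sum_iq_\delta(u_i).\end{aligned}\tag{A.4}$$

We first check that this is a bridge regression. Up to a constant it has the form
$$\tfrac12|\varepsilon-Z\xi|^2+\tilde l^{\,T}\xi+\tfrac12\sum_j|C_{jj}(\xi_j+o_j)|^\gamma,$$
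where $Z$ is nonsingular and $C$ is diagonal and positive. Set
$$b=C(\xi+o),\qquad X=ZC^{-1},\qquad X\beta=Zo-(Z^T)^{-1}\tilde l .$$
Completing the square gives half the bridge criterion with $\lambda=1$ and response $X\beta+\varepsilon$, up to terms free of $b$. The quantity $v^T\mu$ has the form $a_\delta^Tb-c_\delta$. Its OLS estimate is $v^Ty$ plus a constant, which has variance $\sigma^2|v|^2$.

Now substitute $u=B\theta+\delta\omega$. The stationarity equations of (A.4) in $(\theta,\omega)$ are
$$\begin{aligned}\big(\mu-y,\ \delta^2(z,s)-\delta\varepsilon'\big)+l+\big(\delta q_\delta'(\mu),\ \delta q_\delta'(z),\ w\psi(s)\big)+B^Tq_\delta'(B\theta+\delta\omega)&=0,\\ \omega-\varepsilon''+\delta q_\delta'(B\theta+\delta\omega)&=0,\end{aligned}$$
with scalar functions applied coordinatewise. At $\delta=0$ they reduce to the stationarity equations of (A.3) and $\omega=\varepsilon''$. By Lemma 1 and the implicit function theorem, there is a solution that is $C^1$ in $(\varepsilon,\delta)$ near each point $(\varepsilon,0)$. For $\delta>0$ it is the minimizer of (A.4), by strict convexity.

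Therefore $a_\delta^T\hat\beta-c_\delta$ and its gradient converge pointwise to $f$ and its gradient. By (2.1), all these functions are $|v|$-Lipschitz. Dominated convergence gives convergence in $\|\cdot\|$. □

A *network* with $m$ inputs and $N$ units is a function $g(x)=A_0(x,z)$, where
$$z_j=\rho'(A_j(x,z_1,\dots,z_{j-1})),\qquad j=1,\dots,N,$$
and all $A_j$ are affine.

**Lemma 3.** *For every such network and every $\eta>0$, there are a constant $c$ and a model with a nonsingular square design and $2(m+2N+1)$ coefficients such that $\|\hat\beta_1-c-g\|<\eta$.*

**Proof.** Use $m+1$ responses $(y,y_0)$, with fitted values $(\mu,\mu_0)$. Write $\tau=\delta^{-2N-3}\mu_0$. For $\delta>0$, the function
$$\begin{aligned}\tfrac12|y-\mu|^2+\tfrac12(y_0-\mu_0)^2&+\sum_{j=1}^N\delta^{2j}\{z_j^2/2+\delta^{-1}\rho(A_j(\mu,z)-\delta z_j)\}\\&+\tfrac12\delta^{2N+2}\{\tau-A_0(\mu,z)\}^2\end{aligned}$$
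has the form (A.2). Divide its stationarity equation in $z_j$ by $\delta^{2j}$, and that in $\tau$ by $\delta^{2N+2}$. The equations become
$$\mu=y+\delta U,\qquad z_j=\rho'(A_j(\mu,z)-\delta z_j)+\delta U_j,\qquad \tau=A_0(\mu,z)+\delta U_0 .$$
The remainders $U,U_j,U_0$ are $C^1$ in $(\mu,z,\tau,y_0,\delta)$. Their derivatives in the variables other than $\delta$ are uniformly bounded for $|\delta|\le1$, because $\rho''$ is bounded.

The Jacobian in $(\mu,z,\tau)$ is thus a unit triangular matrix with bounded entries, plus a matrix that is uniformly $O(\delta)$. Its inverse is uniformly bounded for small $\delta$, so the solution $\hat\tau$ is uniformly Lipschitz in $(y,y_0)$. The implicit function theorem at $\delta=0$ shows that $\hat\tau$ and its gradient converge pointwise to $g(y)$ and its gradient. Hence $\|\hat\tau-g\|\to0$.

Fix a small $\delta$ and apply Lemma 2 to $\hat\tau$. Finally, relabel and rescale the coefficients so that the resulting multiple of a coefficient is $\hat\beta_1$. □

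**Proof of Theorem 1.** We use Theorem 4 of Hornik (1991), in the following form. Suppose $\alpha\in C^1(\mathbb R)$ is nonconstant, and $\alpha$ and $\alpha'$ are bounded. Then, for any finite measure on $\mathbb R^m$, the linear combinations of the functions $\alpha(a^Tx+b)$ are dense among the $C^1$ functions with $\int(g^2+|\nabla g|^2)<\infty$, in the corresponding norm.

These linear combinations are networks. Lemma 3 therefore gives a model and a constant $c$ with $\|\hat\beta_1-c-g\|<\eta$. It remains to change the true first coefficient to $c$.

Suppose $\Delta=\beta_1-c\ne0$, and let $x_1$ be the first column of $X$. For $T,\delta>0$, take
$$X_\delta=\begin{pmatrix}X&\delta x_1\\0&\delta T\end{pmatrix},\qquad \beta_\delta=(c,\beta_2,\dots,\beta_p,\Delta/\delta).$$
The response is $(y,y_*)$, where $y$ is unchanged and $y_*=T\Delta+\varepsilon_{p+1}$. Write the new coefficient as $\delta^{1/(\gamma-1)}\zeta$, and put $t=\delta^{\gamma/(\gamma-1)}$ and $r=y-Xb-t\zeta x_1$. The normal equations are
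$$X^Tr=(\lambda\gamma/2)\psi(b),\qquad x_1^Tr+T(y_*-tT\zeta)=(\lambda\gamma/2)\psi(\zeta).$$

At $t=0$, $b$ is the old estimator. Moreover, $\zeta=0$ only if $x_1^Tr+T\varepsilon_{p+1}+T^2\Delta=0$. By Fubini's theorem, we can fix $T$ so that this event has probability zero. Off this event, the Jacobian at $t=0$ is block triangular and nonsingular. The new $\hat\beta_1$ and its gradient therefore converge almost surely to the old ones as $\delta\downarrow0$.

The new OLS variance of the first coefficient is the old one plus $\sigma^2/T^2$, for every $\delta$. Thus (2.1) supplies a uniform Lipschitz bound, and convergence holds in $\|\cdot\|$. □

**Proof of Theorem 2.** By (A.1) and (2.1),
$$\operatorname{var}(a^T\hat\beta)\le C_P(F)\,E|\nabla f|^2=\{C_P(F)/\sigma^2\}\,E(a^TVa).$$
Conversely, suppose a finite factor $R$ works for all models. Let $g$ be Lipschitz and $C^1$. Applying Theorem 1 with $\eta\to0$ gives $\operatorname{var}g(\varepsilon_1)\le R\sigma^2Eg'(\varepsilon_1)^2$. Hence $C_P(F)\le R\sigma^2$. □

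**Proof of Theorem 3.** Take $\sigma=1$.

1. As $\eta\to0$, the function
$$P_\eta(x)=\frac{2\{\rho'(1+\eta x)+\rho'(1-\eta x)-2\rho'(1)\}}{\eta^2\rho'''(1)}-1$$
and its derivative converge locally uniformly to $2x^2-1$ and its derivative. Let
$$g_\eta(x)=\alpha\big(2+P_\eta^{\circ L}(\alpha(x))\big),$$
where $P_\eta^{\circ L}$ is the $L$-fold composition. This is a network with $2L+4$ units and values in $(0,1)$.

   Write $\alpha(\varepsilon_1)=\cos\vartheta$, with $\vartheta\in(0,\pi/2)$. The $L$-fold iterate of $2x^2-1$ maps $\cos\vartheta$ to $\cos(2^L\vartheta)$, with derivative $2^L\sin(2^L\vartheta)/\sin\vartheta$. Therefore
$$\lim_{\eta\to0}|g_\eta'(\varepsilon_1)|\ge2^L\,|\sin(2^L\vartheta)|\,|\alpha'(\varepsilon_1)|\min_{[1,3]}|\alpha'| .$$
The variable $\vartheta$ has a density. By the Riemann–Lebesgue lemma, $2^L\vartheta$ modulo $2\pi$ converges in law to the uniform distribution. So there is $c>0$ such that, for all large $L$, the right side exceeds $3c\,2^L$ with probability greater than $3/4$.

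   Choose $\eta$ small and apply Lemma 3. We obtain a model with $8L+20$ coefficients in which $\operatorname{var}\hat\beta_1\le1$ and $P(V_{11}\ge c^24^L)\ge1/2$. This proves part 1.

2. Write $\gamma-1=r/s$ with positive integers $r,s$. In an orthonormal basis of the column space of $X$, the quantity $a^T\hat\beta$ is a nonconstant function of $p$ independent standard Gaussian variables. Center and scale it to obtain a function $f$ with mean 0 and variance 1.

   Restrict $f$ to a line. For each choice of signs, substitute $b_j=\pm u_j^{2s}$ and $\psi(b_j)=\pm u_j^{2r}$. The normal equations and the equation $f=c$ then define a real algebraic set in $\mathbb R^{p+1}$, by polynomials of degree at most $d=2\max(r,s)$. Such a set has at most $d(2d-1)^p$ connected components (Milnor 1964). Hence each level set of $f$ on the line has at most $H=2^pd(2d-1)^p$ components. For all but countably many levels, these components are points.

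   On a line parallel to the $i$th axis, the change of variables formula gives
$$\int|\partial_if|\,1_{\{|f|\le2\}}=\int_{-2}^2\#\{f=c\}\,dc\le4H .$$
The Gaussian density is below $1/2$, so $E\big(|\nabla f|\,1_{\{|f|\le2\}}\big)\le2pH$. The inequalities of Chebyshev and Markov now give
$$P(|\nabla f|\ge9pH)\le1/4+2/9<1/2 .$$
By (2.1), $M_\gamma(p)\le81p^2H^2$. □

**Proof of Theorem 4.** For Gaussian errors, combine Theorem 2 with (2.1).

Suppose $F$ is not Gaussian. Then the identity
$$E\varepsilon_1g(\varepsilon_1)=\sigma^2Eg'(\varepsilon_1)$$
fails for some $g(x)=\rho'(ax+b)$, necessarily with $a\ne0$. Otherwise Hornik's theorem would extend it to $\sin tx$ and $\cos tx$. The characteristic function $\chi$ of $F$ would then satisfy $\chi'(t)=-\sigma^2t\chi(t)$, making $F$ Gaussian.

Put $\phi(x)=\rho(ax+b)$. Its second derivative is bounded, continuous, and positive except possibly at one point. Hence
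$$c_*=\frac{E\varepsilon_1\phi'(\varepsilon_1)}{\sigma^2E\phi''(\varepsilon_1)}$$
is defined and differs from 1. Choose $c$ strictly between 1 and $c_*$.

Let $G(\mu)=\sum_{i\le m}\phi(\mu_i-c\bar\mu)$, where $\bar\mu$ is the average coordinate. Let $\hat\mu$ minimize $|\varepsilon-\mu|^2/2+\delta G(\mu)$, which has the form (A.2). The gradient of $G$ is Lipschitz, and $|\hat\mu-\varepsilon|\le\delta|\nabla G(\varepsilon)|$ by strong convexity. Thus $\hat\mu=\varepsilon-\delta\nabla G(\varepsilon)+O(\delta^2)$ in $L^2$, for fixed $m$. With $S=\sum_{i\le m}\varepsilon_i$, this gives
$$\operatorname{var}\Big(\sum_i\hat\mu_i\Big)=m\sigma^2-2\delta m(1-c)\,E\{S\phi'(\varepsilon_1-cS/m)\}+O(\delta^2).$$

Expand $\phi'$ about $\varepsilon_1$ by the mean value theorem. Since $S^2/m$ is uniformly integrable and $S/m\to0$ in probability, the expectation converges as $m\to\infty$ to
$$E\varepsilon_1\phi'(\varepsilon_1)-c\sigma^2E\phi''(\varepsilon_1)=(c_*-c)\,\sigma^2E\phi''(\varepsilon_1).$$
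We have $(1-c)(c_*-c)<0$. Taking $m$ large and then $\delta$ small makes the variance exceed $m\sigma^2$. Lemma 2, with $v=(1,\dots,1)^T$, completes the proof. □

The last lemma supplies the construction for Theorem 5.

**Lemma 4.** *Let $L\ge1$ be an integer and $r=2^{L+1}$. There are constants $c,C>0$ and $\eta\in(0,1)$, depending only on $\gamma$ and $L$, with the following property. For each power of two $N\ge2$, there is a problem (A.2) with responses $y_0,\dots,y_{N-1}$, for which Lemma 2 uses at most $CN$ coefficients, such that*

1. *$|\hat\mu_0|\le c$ if $\sum_j|y_j|^r\le\eta$;*
2. *$|\hat\mu_0|\ge2c$ if, for some $i\ge1$, we have $1\le y_i\le2$ and $\sum_{j\ne i}|y_j|^r\le\eta$.*

**Proof.** Define
$$d(u)=\rho(3+u)-\rho(3)-\rho'(3)u,\qquad \Gamma(x,z)=d(z+x)+d(z-x)+z^2/2 .$$
The function $\Gamma$ is convex and nonnegative, and vanishes at the origin. Put
$$e(x)=\partial_z\Gamma(x,0)=d'(x)+d'(-x).$$
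Since $d'$ is increasing, 1-Lipschitz and zero at 0, we have $|e(x)|\le|x|$. Together with smoothness near 0, this gives $|e(x)|\le C_1x^2$ for all $x$. Also, $d'$ is strictly convex or strictly concave on $[-2,2]$, so $e(x)\ne0$ for $0<|x|\le2$.

Consider two auxiliary problems with a scalar response $y$. The *pinned chain* minimizes
$$\tfrac12(y-x_0)^2+\sum_{l=1}^L\Gamma(x_{l-1},x_l)\quad\text{subject to }x_L=0 .$$
The *free chain* minimizes
$$\tfrac12(y-x_0)^2+\sum_{l=1}^{L+1}\Gamma(x_{l-1},x_l)+\tfrac12x_{L+1}^2 .$$
Write $T(y)$ for the last coordinate of the minimizer of the free chain.

In either chain, an unconstrained $x_l$ with $l\ge1$ minimizes $\Gamma(x_{l-1},\cdot)$ plus the minimum of the later terms. That minimum is convex, nonnegative, and zero at 0. The sum is therefore 1-strongly convex and has subgradient $e(x_{l-1})$ at 0. It follows that $|x_l|\le|e(x_{l-1})|$. The same argument gives $|x_0|\le|y|$. Hence all coordinates are bounded by $|y|$, and in the pinned chain
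$$e(x_{L-1})^2\le C_2|y|^r.\tag{A.5}$$

Suppose that $1\le y\le2$ and $T(y)=0$. Stationarity in $x_{L+1}$ gives $e(x_L)=0$, so $x_L=0$. Continuing backwards gives $x_{L-1}=\dots=x_0=0$. Stationarity in $x_0$ then gives $y=0$, a contradiction. By continuity, $|T|\ge3c$ on $[1,2]$ for some $c>0$.

Now let $(h_{tj})$ be an $N\times N$ Hadamard matrix whose column $j=0$ consists of ones. Its entries are $\pm1$ and its columns are orthogonal. With $x_{j0}=\mu_j$, minimize
$$\begin{aligned}\tfrac12\sum_{j=0}^{N-1}(y_j-\mu_j)^2&+\sum_{j=1}^{N-1}\sum_{l=1}^L\Gamma(x_{j,l-1},x_{jl})\\&+\tfrac12\mu_0^2+\frac2N\sum_td\Big(\mu_0+\sum_{j\ge1}h_{tj}x_{jL}\Big).\end{aligned}\tag{A.6}$$
This has the form (A.2), with $O(LN)$ variables and terms, and it is 1-strongly convex.

Fix $i\ge1$. If $x_{jL}=0$ for all $j\ne i$, the second line of (A.6) equals $\Gamma(x_{iL},\mu_0)$. Its derivative in $x_{jL}$ is then zero for $j\ne i$. Indeed, the vector with entries $d'(\mu_0+h_{ti}x_{iL})$ lies in the span of columns 0 and $i$.

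Evaluate the gradient of (A.6) at the following point. Give $(x_{i0},\dots,x_{iL},\mu_0)$ the values from the free chain with response $y_i$. For each other $j\ge1$, use the pinned chain with response $y_j$. The gradient has entry $-y_0$ at $\mu_0$ and entry $e(x_{j,L-1})$ at $x_{jL}$ for $j\ne i$. All its other entries vanish. Strong convexity and (A.5) give
$$|\hat\mu_0-T(y_i)|^2\le y_0^2+C_2\sum_{j\ne0,i}|y_j|^r .$$
Choose $\eta\in(0,1)$ with $\eta^{2/r}+C_2\eta\le c^2/4$. The first conclusion follows from $|T(y)|\le|y|$, and the second from $|T|\ge3c$ on $[1,2]$. □

**Proof of Theorem 5.** *Lower bounds.* Apply Lemma 4 to the responses $\varepsilon_j/x$, where $x>0$. Put
$$\pi_0=P\Big(\sum_{j=0}^{N-1}|\varepsilon_j/x|^r\le\eta\Big).$$
The events in its second conclusion are disjoint for different $i$, since $\eta<1$. Each has probability at least $\pi_0P(x\le\varepsilon_1\le2x)$. A variance is half the mean squared difference of two independent copies, so Lemma 2 gives
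$$K_\gamma(F,p)\ge c^2\,\frac{x^2}{\sigma^2}\,\pi_0^2\,(N-1)\,P(x\le\varepsilon_1\le2x)\qquad\text{if }p\ge CN.\tag{A.7}$$
Since $K_\gamma\ge1$, it suffices to treat large $p$. Take $N$ to be the largest power of two with $CN\le p$.

For part 1, take $L=2$, so that $r=8$, and take $x=1$. Put $k'=\min(k,N)$ and $s=(k'N)^{-1/4}$. Let $F$ be symmetric, with $|\varepsilon_1|=1$ with probability $1/(2N)$ and $|\varepsilon_1|=s$ otherwise. Then
$$s^2\le\sigma^2\le2s^2,\qquad E\varepsilon_1^4/\sigma^4\le1+k'/2\le k .$$
For $N\ge1/\eta$ we have $Ns^8\le\eta$, so $\pi_0\ge1/2$. Also $(N-1)P(\varepsilon_1=1)\ge1/8$. Thus (A.7) is at least $c^2\sqrt{k'N}/64$, which has the required order.

For part 2, choose $L$ with $r>\nu$, and put $x=AN^{1/\nu}$ with $A\ge1$. The $t_\nu$ density gives
$$E\min(|\varepsilon_1/x|^r,1)\le C_3x^{-\nu},\qquad P(x\le\varepsilon_1\le2x)\ge c_3x^{-\nu}.$$
By Markov's inequality, $\pi_0\ge1-C_3A^{-\nu}/\eta$. Fix $A$ so that this is at least $1/2$. Then (A.7) is at least a positive constant times $N^{2/\nu}$.

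*Upper bounds.* Scale $a$ so that the OLS variance is $\sigma^2$. By (2.1), $f=a^T\hat\beta$ is a 1-Lipschitz function of $\Pi\varepsilon$. Hence $\operatorname{var}f\le E|\Pi\varepsilon|^2\le p\sigma^2$.

Next suppose $m_4=E\varepsilon_1^4<\infty$. Put $Y_i=\varepsilon_i^2+\sigma^2$, so that $EY_i^2\le4m_4$. For a convex function $G$ with a measurable subgradient $\zeta$, (A.1) gives
$$\operatorname{var}G\le\sum_iE\{\zeta_i(\varepsilon)^2Y_i\}.\tag{A.8}$$
We approximate $f$ by a difference of convex functions, using the Moreau envelope. For $R>0$, let
$$f_R(x)=\inf_u\Big\{f(u)+\frac{|\Pi(x-u)|^2}{2R}\Big\},\qquad G_1(x)=\frac{|\Pi x|^2}{2R},\qquad G_2=G_1-f_R .$$
Then $0\le f-f_R\le R/2$, and $f_R$ is a 1-Lipschitz function of $\Pi x$. The function $G_2$ is convex, being a supremum of affine functions. Its subgradients have the form $\Pi x/R-g$, where $g=\Pi g$ and $|g|\le1$. In particular, $g_i^2\le\Pi_{ii}$.

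Independence and the Cauchy–Schwarz inequality give, respectively,
$$\sum_iE\{(\Pi\varepsilon)_i^2Y_i\}\le2pm_4,\qquad E\sum_ig_i^2Y_i\le E\Big(\sum_i\Pi_{ii}Y_i^2\Big)^{1/2}\le2\sqrt{pm_4}.$$
Take $R^2=\sqrt{pm_4}$. By (A.8), $\operatorname{var}G_1\le2R^2$ and $\operatorname{var}G_2\le8R^2$. The standard deviation of $f-f_R$ is at most $R/4$. Therefore
$$\operatorname{var}f\le(1/4+\sqrt2+\sqrt8)^2R^2\le21\sqrt{pm_4},$$
which completes part 1.

For part 2, we use the inequality of Cacoullos (1982). If $F$ has mean zero and a positive density $\varphi$, then for Lipschitz $C^1$ functions $g$,
$$\operatorname{var}g(\varepsilon_1)\le E\{w(\varepsilon_1)g'(\varepsilon_1)^2\},\qquad w(x)=\frac1{\varphi(x)}\int_x^\infty u\varphi(u)\,du .$$
For $t_\nu$ errors, $w(x)=(\nu+x^2)/(\nu-1)$. We have $\sum_i(\partial_if)^2\le1$ and $(\partial_if)^2\le\Pi_{ii}$. Thus (A.1) gives, for every $x\ge1$,
$$(\nu-1)\operatorname{var}f\le\nu+x^2+p\,E\big(\varepsilon_1^2\,1_{\{|\varepsilon_1|>x\}}\big)\le\nu+x^2+C_4\,p\,x^{2-\nu},$$
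where $C_4$ depends only on $\nu$. Taking $x=p^{1/\nu}$ completes the proof. □
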